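# The Price of Pessimism in Safe Online Dynamics Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe learning controllers commonly follow only plans that are safe for every function within pointwise confidence bounds. We determine how much can be gained by giving up this pessimism. We consider noise-free systems whose components all lie in a Matérn reproducing kernel Hilbert space (RKHS) of non-integer smoothness $\nu>1$, with norm at most half the known bound.

First, every deterministic safe learner is weakly pessimistic. Each of its actions can be continued safely through $N$ unmeasured steps under arbitrary errors of size $(\sigma/\mathrm{poly}(N))^{O(\kappa^N)}$. Here $\sigma$ is the posterior standard deviation and $\kappa\in(1,2)$ is explicit, with $\kappa=(1+\sqrt3)/2$ for $\nu=3/2$. Second, a three-state example shows that the base $\kappa$ is optimal. Third, we construct systems of state-input dimension $d$ in which an optimal policy is connected to a known safe policy through policies with margin $\epsilon$. A safe learner executes it within $O(\log(1/\epsilon))$ steps, while every pessimistic learner needs $\epsilon^{-\Omega(d/\nu)}$ steps.

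## 1 Introduction

An agent that learns its dynamics from one uninterrupted trajectory has to decide which actions are safe before it knows their effects. The standard approach bounds the model error at each state-input pair and plans against the worst function within those bounds. Prajapat, Köhler, Zeilinger and Krause (2025a) build SageDynX on this principle. They aim to learn all safe policies connected to the pessimistically safe ones, and they regard this as the most that an algorithm can guarantee. However, the worst function within pointwise bounds can be far rougher than any admissible model. This paper asks how much another safe method can gain from that difference.

**Related work.** Pointwise Gaussian process (GP) bounds are widely used in learning-based predictive control (Koller et al., 2018). The lower bound of Prajapat et al. (2025a) reduces dynamics learning to GP bandits (Scarlett et al., 2017). Its constraints are inactive and it vanishes with the noise, so it does not measure the cost of the safety mechanism. Yang et al. (2026) describe the largest region explored with a set-valued Lipschitz model. Closest to our setting, Huang et al. (2026) perturb a smooth model at one step to bound the width of every sound tube around a fixed open-loop plan. We treat feedback and learning, where later steps may come arbitrarily close to earlier ones. Appendix A discusses further work.

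**Contributions.** For noise-free Matérn dynamics (Assumption 1), we prove the following.

- We convert any deterministic safe learner into a finite-horizon robust controller for a narrowed pointwise tube. The width decays doubly exponentially in the number of unmeasured steps, with an explicit base $\kappa$ (Theorem 1).
- We show that no smaller base is possible, even when the learner is a fixed feedback policy (Theorem 2).
- We separate the exploration times of safe and pessimistic learners exponentially, on a target in the connected policy set (Theorem 3). The lower bound holds for any planning horizon, exploration objective and invariant safe sets.

*Notation:* Distances, Lipschitz constants and balls $\mathcal B_r$ use the infinity norm. The constants $c,C>0$ may change between occurrences. They depend only on the kernel, the dimensions and the norm bound $B$.

## 2 Problem setup

We study the system

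$$x(k+1)=f^\star(z(k)),\qquad z(k)=(x(k),u(k))\in\mathbb R^{n_x}\times\mathbb R^{n_u}=\mathbb R^d,$$

with a known initial state and known constraints $z(k)\in\mathcal X\times\mathcal U$. This is the noise-free case of Prajapat et al. (2025a), in which their tolerance $\epsilon$ can be arbitrarily small.

### 2.1 Dynamics model

Let $\mathcal H$ be the RKHS of a Matérn kernel on $\mathbb R^d$ with smoothness $\nu=m+\tau$, where $m\ge1$ is an integer and $0<\tau<1$. For vector-valued $g$, let $\|g\|_{\mathcal H}$ be the largest norm of a component.

**Assumption 1 (Regularity).** The learner is given a norm bound $B$ and the values of $f^\star$ on a finite set $Z_0$. The true system satisfies $\|f^\star\|_{\mathcal H}\le B/2$.

At time $k$, the pairs in $Z_k=Z_0\cup\{z(0),\dots,z(k-1)\}$ are *measured*. A model $g$ is *consistent* if $\|g\|_{\mathcal H}\le B$ and $g=f^\star$ on $Z_k$. Define

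$$F_k(z)=\{g(z):g\text{ consistent}\},\qquad D_k(z)=\min\{1,\operatorname{dist}(z,Z_k)\},$$

$$\sigma_k(z)=\max\{\psi(z):\psi\in\mathcal H,\ \|\psi\|_{\mathcal H}\le1,\ \psi=0\text{ on }Z_k\}.$$

Thus $F_k$ is the tightest valid pointwise bound, and $\sigma_k$ is the noise-free GP posterior standard deviation. Fix a smooth function $\chi$, supported in the open unit ball, with $\chi(0)=1$.

**Lemma 1 (Standard estimates).**

(a) There is $L\ge1$ such that every $g$ with $\|g\|_{\mathcal H}\le2B$ is $L$-Lipschitz, and its partial derivatives of orders $1,\dots,m$ are $\tau$-Hölder with constant $L$.

(b) Let $P$ be a polynomial of degree at most $m$ whose absolute coefficients sum to $|P|$. For $0<r\le1$, we have $\|(\chi P)((\cdot-z)/r)\|_{\mathcal H}\le C|P|r^{-\nu}$.

(c) We have $cD_k^\nu\le\sigma_k\le CD_k$ and $F_k(z)\supseteq f^\star(z)+\mathcal B_{B\sigma_k(z)/2}$.

*Proof.* The space $\mathcal H$ equals the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$ with an equivalent norm (Kanagawa et al., 2018). That space embeds continuously in $C^{m,\tau}$ (Bahouri et al., 2011), which gives (a). Rescaling the Fourier transform gives (b). The bounds on $\sigma_k$ follow from the embedding and from (b) with $P=1$. For the inclusion, add multiples of the maximizing $\psi$, of norm at most $B/2$, to the components of $f^\star$. ∎

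### 2.2 Safe and pessimistic learners

A *learner* is a deterministic map from histories to inputs. It is *safe* if it satisfies the constraints at all times on every model consistent with the prior data.

A *selection* of $F_k$ is any function $g$ with $g(z)\in F_k(z)$ for all $z$. A run on $f^\star$ is *pessimistic* if the following holds at every time $k$: for every selection $g$ of $F_k$, some input sequence beginning with $u(k)$ keeps the trajectory of $g$ from $x(k)$ feasible forever. A learner is pessimistic if its run on $f^\star$ is.

**Remark 1.** Both exploration algorithms of Prajapat et al. (2025a) are pessimistic. On exact data, every consistent model lies within $B$ posterior standard deviations of the GP mean. Their confidence set is defined pointwise with a multiplier of at least $B$, so it contains every selection of $F_k$. A selection reproduces the trajectory observed so far. The rest of the current plan, followed by the terminal policy of their invariant safe set, therefore keeps it feasible.

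## 3 How much pessimism is necessary

**Main idea.** A safe learner can be run against arbitrary small errors as long as some admissible model explains them. An explanation can fail to exist when several visited pairs cluster. In that case we delete the steps spanned by the cluster and tell the learner that the earliest visit led directly to the current state. This enlarges the error to be explained, but it also uses up steps. Balancing the two effects determines $\kappa$.

### 3.1 From a safe learner to a robust controller

Put $\alpha_1=\dots=\alpha_m=1$ and $\alpha_{m+1}=\tau$. Let $\kappa$ be the positive solution of

$$\sum_{j=1}^{m+1}\alpha_j\kappa^{-j}=1.\tag{1}$$

The left side is decreasing, equals $\nu$ at $\kappa=1$, and is below $1$ at $\kappa=2$. Hence $1<\kappa<2$. For $\nu=3/2$ we get $\kappa=(1+\sqrt3)/2$, and for $\nu=5/2$ we get $\kappa\approx1.74$.

**Definition 1 (Robust pair).** Fix a time $k$, a model $\bar f$ and a width function $w\ge0$. A pair $z_0$ is *$(w,N)$-robust around $\bar f$* if some causal controller starting with $z_0$ has the following property. Along every trajectory with

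$$\|x_{h+1}-\bar f(z_h)\|\le w(z_h),$$

we have $z_h\in\mathcal X\times\mathcal U$ whenever at most $N$ of $z_0,\dots,z_{h-1}$ lie outside $Z_k$.

In particular, such a controller satisfies the constraints for at least $N$ steps. Algorithm 1 constructs one from the radii

$$\rho_\ell(z)=R\left(\frac{D_k(z)}{4R}\right)^{\kappa^{N+m-\ell}},\qquad 0\le\ell\le N+m,\qquad R=C_0N^{1/(\nu-1)},\tag{2}$$

where $C_0$ is a large constant. In the algorithm, "unmeasured" always refers to the fixed set $Z_k$.

> **Algorithm 1: Robust control from a safe learner**
>
> Start at $x(k)$ with an empty record and level $\ell=0$. Repeat:
>
> 1. Show the learner its true history up to time $k$, followed by the record. Apply the input that it returns.
> 2. Append an entry containing the applied pair, the new state $x^+$ and the level $\ell$.
> 3. While the last entry has an unmeasured pair $z$, and for some $j\in\{1,\dots,m+1\}$ at least $j$ earlier entries have pairs within $\rho_{\ell+j}(z)$ of $z$:
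>    - delete all entries after the earliest of these;
>    - set $\ell\leftarrow\ell+j$;
>    - give the new last entry the successor $x^+$ and the level $\ell$.

### 3.2 Theoretical guarantees

**Theorem 1 (Necessary pessimism).** Let Assumption 1 hold, and run a deterministic safe learner on $f^\star$. Fix a time $k$ and a consistent model $\bar f$ with $\|\bar f\|_{\mathcal H}\le B/2$, such as $f^\star$ or the noise-free posterior mean. For every $N\ge1$, the pair $z(k)$ is $(w,N)$-robust around $\bar f$ with

$$w(z)=\left(\frac{\sigma_k(z)}{CN^{1/(\nu-1)}}\right)^{\kappa^{N+m}}.$$

The constant does not depend on the constraints, the data or the learner. Where $\sigma_k$ is of constant order, the width is $\exp(-O(\kappa^N\log(N+1)))$. The next result matches this up to the logarithmic factor in the exponent.

**Theorem 2 (The base is optimal).** There are a system satisfying Assumption 1, with $n_x=3$ and $n_u=1$, and a constant $\underline\sigma>0$ with the following property. For every $N\ge1$ there are a compact $\mathcal X$, a finite $\mathcal U$ and finite prior data such that:

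- a fixed feedback policy is a safe learner;
- its first pair is not $(w,N)$-robust around $f^\star$ for any $w$ satisfying $w(z)\ge2^{-\kappa^N}$ wherever $\sigma_0(z)\ge\underline\sigma$;
- for all large $N$, no pessimistic learner ever applies this pair.

Thus pointwise bounds can reject a safe action even after they are centered on the true system and narrowed by a doubly exponential factor.

**Proof sketch.** Interpolating an error $\delta$ at a point whose nearest neighbors are at distances $r_1\le r_2\le\cdots$ costs norm $O(\delta/\prod_jr_j^{\alpha_j})$. Removing $j$ neighbors raises the level by $j$, and (1) makes the cost small at every level. The record is therefore always a run of the learner on an admissible model, which proves Theorem 1.

For Theorem 2, the constraints force the agent through points $t_1\gg\dots\gg t_N$ for as long as its observations match the nominal model. Any deviation releases it. Matching observations confine the next error of a smooth model to $O(\prod_it_{j-i}^{\alpha_i})$, which is too small to be harmful. A pointwise selection can instead match until the last point and deviate there. The proofs are in Appendices B and C.

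## 4 Lower bound on sample complexity for pessimistic exploration

Pessimism also has a cost for policies that it eventually reaches.

**Theorem 3 (Exponential separation).** For every integer $J\ge2$ there are a system satisfying Assumption 1, with $d=36J+4$, and a Lipschitz reward with values in $[0,1]$, with the following property. For every sufficiently small $\epsilon>0$ there are compact constraints, finite prior data and a horizon $H=O(\log(1/\epsilon))$ such that:

- A continuous family $(\pi^s)_{s\in[0,1]}$ of open-loop $H$-step policies returns $f^\star$ to $x(0)$ and satisfies the state and input constraints with margin $\epsilon$. The trajectory of $\pi^0$ belongs to the prior data.
- The policy $\pi^1$ earns total reward $1$, which is optimal among feasible $H$-step trajectories from $x(0)$ to $x(0)$.
- A fixed feedback policy is a safe learner, and its first $H$ inputs on $f^\star$ are those of $\pi^1$.
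- Every pessimistic run earns zero reward during its first $c\,\epsilon^{-J/\nu}$ steps. Some pessimistic run executes $\pi^1$ within $\epsilon^{-O(1)}$ steps.

The lower bound concerns individual runs, so it also covers randomized pessimistic learners. By Remark 1, it applies to SageDynX with any exploration objective.

**Proof sketch.** We use a continuum of forced routes, indexed by a curve. A pessimistic agent can enter a route only within $O(\epsilon^{1/\nu})$ of one that it has measured. Crossing a curve of dimension $J$ therefore takes $\Omega(\epsilon^{-J/\nu})$ attempts. The safe policy enters the best route at once. Its remaining risk is that a smooth error carries it steadily from route to route without releasing it. We exclude this by choosing a curve with no approximate three-term arithmetic progression. The proof is in Appendix D.

## 5 Conclusion

For noise-free Matérn dynamics, safety forces robustness to a pointwise tube, but in the worst case only to a doubly exponentially thin one. Insisting on the full tube can increase the exploration time from logarithmic to polynomial in $1/\epsilon$. In both examples, the gain comes from checking one policy against whole consistent models.

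The results have three limitations.

a) Theorem 1 concerns deterministic learners and models with every component uncertain. It gives finite-horizon constraint satisfaction, without a return to a terminal set.

b) The base $\kappa$ is exact when unmeasured steps are counted. The violation in Theorem 2 occurs by step $3N+1$, so for the ordinary horizon we only place the base in $[\kappa^{1/3},\kappa]$.

c) The examples use thin obstacles, discontinuous feedback and dense prior data on part of the domain. They contain a known safe cycle, but we do not claim the controllability condition that Prajapat et al. (2025a) impose on their safe set.

## Appendix A Extended related works

**Whole-function uncertainty.** Prajapat et al. (2025b) and Vignola et al. (2026) enforce constraints on sampled dynamics functions, which preserves the dependence between steps. The distinction between pointwise and coupled uncertainty is classical in robust Markov decision processes (Iyengar, 2005; Wiesemann et al., 2013). We are not aware of an earlier sharp comparison for RKHS dynamics.

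**Limits of adaptation.** Xie and Guo (2000) and Liu (2026) study how much Lipschitz uncertainty feedback can stabilize. Saligrama (2026) studies when safely gathered information lets a controller improve on a robust one.

**Techniques.** Deleting cycles from a simulated play follows Ehrenfeucht and Mycielski (1979). Equation (1) is a fractional version of the equation for the convergence order of interpolatory root-finding methods (Traub, 1964). The curve in Appendix D uses the idea of Assouad (1983) of assigning scales cyclically to coordinates.

## Appendix B Proof of Theorem 1

Write $D=D_k$, and take $C_0\ge4^{1/(\kappa-1)}$.

**Lemma 2.** Whenever the indices lie in $\{0,\dots,N+m\}$:

(a) $\rho_\ell\le D/4$ and $\rho_\ell\le\rho_{\ell+1}/4$;

(b) if $\|z'-z\|\le\rho_\ell(z)$, then $\rho_\ell(z')\ge\rho_\ell(z)/2$;

(c) $\prod_{j=1}^{m+1}\rho_{\ell+j}^{\alpha_j}=R^{\nu-1}\rho_\ell$.

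*Proof.* The claims are trivial where $D=0$. Elsewhere, put $p=\kappa^{N+m-\ell}\ge1$. Since $D\le1\le R$, we have $\rho_\ell\le4^{-p}D$ and $\rho_\ell/\rho_{\ell+1}\le R^{-(\kappa-1)}\le1/4$. This proves (a).

Since $D$ is 1-Lipschitz, the hypothesis of (b) gives

$$\rho_\ell(z')/\rho_\ell(z)\ge(1-4^{-p})^p\ge1-p4^{-p}\ge1/2.$$

Part (c) follows from (1) and $\sum_j\alpha_j=\nu$. ∎

Run Algorithm 1 along a trajectory with $\|x_{h+1}-\bar f(z_h)\|\le\rho_0(z_h)$, for as long as at most $N$ unmeasured pairs have been applied. Denote the entries of the record by $(\hat z_i,\hat x_i^+,\ell_i)$.

**Lemma 3.** After each completion of Step 3, the levels are nondecreasing along the record, and measured entries satisfy $\hat x_i^+=\bar f(\hat z_i)$. Every unmeasured entry has $\ell_i\le N-1$ and satisfies:

(I) $\|\hat x_i^+-\bar f(\hat z_i)\|\le4L\rho_{\ell_i}(\hat z_i)$;

(II) for $j=1,\dots,m+1$, fewer than $j$ earlier entries lie within $\rho_{\ell_i+j}(\hat z_i)$ of $\hat z_i$.

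*Proof.* By Lemma 2(a), the neighbors found in Step 3 are unmeasured. Raising the level by $j$ thus deletes at least $j$ unmeasured entries: the last entry and at least $j-1$ of its neighbors. Hence $\ell$ plus the number of unmeasured entries in the record never exceeds $N$. This bounds the levels and shows that all radii used are defined.

Only the last entry ever receives a new level, so the levels are nondecreasing. Measured entries are never modified, and $\rho_0=0$ at their pairs.

A newly appended entry satisfies (I). Suppose Step 3 transfers the successor $x^+$ from $z$ to an earlier pair $z'$. By Lemma 2(a) and (b),

$$\|x^+-\bar f(z')\|\le4L\rho_\ell(z)+L\rho_{\ell+j}(z)\le2L\rho_{\ell+j}(z)\le4L\rho_{\ell+j}(z').$$

So (I) is preserved.

Each pass shortens the record, so Step 3 terminates. It stops only when the last entry is measured or satisfies (II). For the other entries, (II) involves only unchanged parts of the record. ∎

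**Lemma 4.** If $C_0$ is large enough, then after each completion of Step 3 there is a model $g$, consistent at time $k$, with $g(\hat z_i)=\hat x_i^+$ for all entries.

*Proof.* Fix an unmeasured entry $i$, and put $r_j=\rho_{\ell_i+j}(\hat z_i)/4$ for $j=1,\dots,m+1$.

We claim that fewer than $j$ other entries, earlier or later, lie within $r_j$ of $\hat z_i$. Otherwise, take $j$ such entries together with $i$, and let $i'$ be the latest of them. It is unmeasured, and $\ell_{i'}\ge\ell_i$. By Lemma 2, the other $j$ entries lie within

$$2r_j\le\rho_{\ell_i+j}(\hat z_{i'})\le\rho_{\ell_{i'}+j}(\hat z_{i'})$$

of $\hat z_{i'}$. This contradicts (II).

Consequently, at most $m$ other entries lie within $r_{m+1}$ of $\hat z_i$. List their pairs as $\zeta_1,\zeta_2,\dots$ by increasing distance, so that $\|\zeta_j-\hat z_i\|>r_j$. Let $n_j$ be a coordinate attaining this distance, and define

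$$\psi_i(z)=\chi\!\left(\frac{z-\hat z_i}{r_{m+1}}\right)\prod_j\left(1-\frac{(z-\hat z_i)_{n_j}}{(\zeta_j-\hat z_i)_{n_j}}\right).$$

This function equals $1$ at $\hat z_i$. It vanishes at all other entries and on $Z_k$. Lemmas 1(b) and 2(c) give

$$\|\psi_i\|_{\mathcal H}\le Cr_{m+1}^{-\nu}\prod_{j=1}^m\frac{2r_{m+1}}{r_j}\le\frac{C}{\prod_{j=1}^{m+1}r_j^{\alpha_j}}\le\frac{C}{R^{\nu-1}\rho_{\ell_i}(\hat z_i)}.$$

Set $g=\bar f+\sum_i(\hat x_i^+-\bar f(\hat z_i))\psi_i$, summing over the at most $N$ unmeasured entries. This model matches the data and the record. By (I) and (2),

$$\|g\|_{\mathcal H}\le B/2+CLN/R^{\nu-1}\le B$$

when $C_0$ is large enough. ∎

*Proof of Theorem 1.* Each input in the record is the learner's response to the history preceding it. Step 3 preserves this property, because it only truncates the record and changes the final successor. That successor is always the current state.

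By Lemma 4, the true history followed by the record is therefore the learner's run on an admissible model $g$. Since the learner is safe, the current state and the next input are feasible. Thus $z(k)$ is $(\rho_0,N)$-robust. Finally, Lemma 1(c) and (2) give $w\le\rho_0$ for a suitable $C$. ∎

## Appendix C Proof of Theorem 2

### C.1 A system with forced routes

Both examples use the following system. The state is $x=(\phi,a,b)\in\mathbb R\times\mathbb R^q\times\mathbb R^q$, and the input is $u\in\mathbb R^q$. For $\|a\|,\|b\|,\|u\|\le3$, let

$$f^\star(x,u)=\begin{cases}(3,a,u),&|\phi|\le1&\text{(choose)},\\(6,b,0),&|\phi-3|\le1&\text{(check)},\\(0,a,0),&|\phi-6|\le1&\text{(probe)}.\end{cases}$$

Extend $f^\star$ to a smooth compactly supported function, and set $B=2\|f^\star\|_{\mathcal H}$.

A *round* consists of three steps. It starts in a choose state, whose $a$-coordinate we call the *reading* $y$. The agent picks an input $v$, passes through the check state $(3,y,v)$, and *probes* $v$ at the state $(6,v,0)$. Under $f^\star$, the next reading is $v$.

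Write vectors in $\mathbb R^q$ as $v=(v^t,v^p)\in\mathbb R\times\mathbb R^{q-1}$. Let $v^\circ=(1,0)$ be the *home* input, and let $x(0)=(0,v^\circ,0)$. An instance is specified by:

- numbers $t_1,\dots,t_N>0$ with $t_1\le1/2$ and $t_{j+1}\le t_j/2$;
- a compact set $\Gamma\subseteq[-1,1]^{q-1}$, which defines *gates* $G_j=\{t_j\}\times\Gamma$;
- a tolerance $0<\epsilon\le t_N/32$.

With $V=\{v^\circ\}\cup\bigcup_jG_j$, the input set $\mathcal U$ will be $V$ or $V+\mathcal B_\epsilon$. The set $\mathcal X$ is the union of the three state boxes, without the check states that satisfy

$$|a^t|<2\epsilon,\quad\text{or}\quad\operatorname{dist}(a,G_j)<2\epsilon\ \text{ and }\ \|b-(t_{j+1},a^p)\|>5\epsilon\ \text{ for some }j<N.\tag{3}$$

The prior data include the home probe $(6,v^\circ,0,v^\circ)$ and an $\epsilon/(2L^2)$-net of the feasible choose and check pairs. On those pairs, every selection is within $\epsilon/(2L)$ of $f^\star$.

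Consider a round under any selection, with reading $\|y\|\le2$ and inputs $v,v^\circ,v^\circ$. Since $f^\star$ is 1-Lipschitz on each box,

$$\|\text{check state}-(3,y,v)\|\le\epsilon,\qquad\|\text{probe state}-(6,v,0)\|\le\epsilon/L,\tag{4}$$

where the second bound assumes that the check state is feasible.

For a consistent model $g$, define the error $e(v)=g(6,v,0,v^\circ)-(0,v,0)$. Let $e^a$ be its $a$-part, and let $e^t$ be the first coordinate of $e^a$. By (4), the next choose state is within $\epsilon$ of $(0,v,0)+e(v)$.

**The policy $\pi^{\mathrm s}$.** In the first round, pick a prescribed $v_1\in G_1$. In later rounds, suppose that the reading is within $3\epsilon$ of a gate $G_j$ with $j<N$. Then take a nearest point $(t_j,p)\in G_j$ and pick $(t_{j+1},p)$. In all other cases, and at all check and probe steps, apply $v^\circ$.

Call a sequence $v_i=(t_i,p_i)\in G_i$, $i=1,\dots,j$, a *chain* for $g$ if

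$$\|e^a(v_i)-(0,p_{i+1}-p_i)\|\le4\epsilon\qquad\text{for all }i<j.\tag{5}$$

**Lemma 5 (Safety).** Let $g$ be consistent. Suppose that $\|e\|\le1/2$ on the gates and that every chain satisfies $|e^t(v_j)|\le t_j/8$ at its last point. Then $\pi^{\mathrm s}$ keeps $g$ feasible forever.

*Proof.* The first check is feasible because $v^\circ$ is far from the gates and from $\{a^t=0\}$. Suppose that the inputs picked so far form a chain $v_1,\dots,v_j$. The next state lies in the choose box, with reading $\|y\|\le2$.

Both $y$ and the $a$-coordinate of the following check state have $t$-coordinate within $t_j/8+2\epsilon\le t_j/4$ of $t_j$. They are therefore at least $8\epsilon$ away from $\{a^t=0\}$ and from all gates other than $G_j$.

If $j<N$ and $\operatorname{dist}(y,G_j)\le3\epsilon$, the policy extends the chain. The check state satisfies $\|b-(t_{j+1},a^p)\|\le\epsilon+3\epsilon+\epsilon$, so it is feasible.

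Otherwise $j=N$ or $\operatorname{dist}(a,G_j)>2\epsilon$. The check state is again feasible, and the policy has picked $v^\circ$. Since $e(v^\circ)=0$, all later choose states are within $\epsilon$ of $x(0)$, and all later rounds are feasible. ∎

**Lemma 6 (Commitment).** Suppose that $v\in\mathcal U$ is picked at a choose step and lies within $\epsilon$ of a gate. Under $f^\star$, every feasible continuation probes, within $N$ rounds, a point $v'$ with

$$\operatorname{dist}(v',G_N)\le\epsilon,\qquad\|(v')^p-v^p\|\le5N\epsilon.$$

Modify $f^\star$ at all such probes, for every input, by setting the $t$-coordinate of the next reading to zero. Then every continuation violates the constraints within $3N+1$ steps.

*Proof.* Suppose $v$ is within $\epsilon$ of $G_j$ with $j<N$. The next reading equals $v$, so (3) forces the next pick to lie within $5\epsilon$ of $(t_{j+1},v^p)$. As an element of $\mathcal U$, that pick lies within $\epsilon$ of $G_{j+1}$. Induction gives the first claim. A reading with $t$-coordinate zero makes the next check state infeasible. ∎

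### C.2 Choice of the gates

Take $q=1$, so that $G_j=\{t_j\}$, and let $\mathcal U=V$. Define

$$t_j=c_0\,2^{-\kappa^j/(\kappa-1)},\qquad j=-m,\dots,N,$$

where $c_0\le1/(2L)$ satisfies $Lc_0^{\nu-1}\le1/16$. Then $t_{j+1}/t_j=2^{-\kappa^j}\le1/2$ for $j\ge0$, and $t_N\le2^{-\kappa^N}$. By (1),

$$\prod_{i=1}^{m+1}t_{j-i}^{\alpha_i}=c_0^{\nu-1}t_j\qquad(1\le j\le N).\tag{6}$$

Add the pairs $(6,t_j,0,1)$ for $-m\le j\le0$ to the prior data. Also add the finitely many feasible pairs with $\phi\in\{0,3\}$ and $a,b\in\mathcal U\cup\{0\}$.

*Safety.* Let $g$ be consistent. Since $e(t_0)=0$, we have $\|e\|\le Lc_0\le1/2$ on the gates.

Consider a chain ending at $t_j$. By (5) and the prior data, $|e^t|\le4\epsilon$ at the $m+1$ points $t_{j-1},\dots,t_{j-m-1}$. Let $P$ be the polynomial of degree at most $m$ that interpolates $e^t$ there. Then $|P(t_j)|\le\Lambda\epsilon$, where $\Lambda$ depends only on $t_{-m},\dots,t_N$. Fix $\epsilon\le t_N/32$ so small that $\Lambda\epsilon\le t_N/16$.

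The function $\psi=e^t-P$ has $m+1$ zeros in $[0,t_{j-m-1}]$. By Rolle's theorem, $\psi^{(m)}$ has a zero there. Since $P^{(m)}$ is constant, Lemma 1(a) gives $|\psi^{(m)}|\le Lt_{j-m-1}^\tau$ on this interval. The interpolation remainder formula at the zeros $t_{j-1},\dots,t_{j-m}$, together with (6), gives

$$|\psi(t_j)|\le Lt_{j-m-1}^\tau\prod_{i=1}^mt_{j-i}\le t_j/16.$$

Hence $|e^t(t_j)|\le t_j/8$, and Lemma 5 shows that $\pi^{\mathrm s}$ is a safe learner.

*Failure of robustness.* The pairs $(6,t_N,0,u)$ are at distance at least $t_0/2$ from the data. Lemma 1(c) gives $\sigma_0\ge\underline\sigma:=c(t_0/2)^\nu$ there, independently of $N$.

The modification in Lemma 6 changes $f^\star$ only at these pairs, by $t_N\le2^{-\kappa^N}$. Its trajectories thus lie in the tube of width $w$. Each one that starts with $(x(0),t_1)$ violates the constraints. Before the violation, its only unmeasured pairs are at most $N$ probes. Hence $(x(0),t_1)$ is not $(w,N)$-robust.

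*Pessimistic learners.* Until a gate has been picked at a choose step, the new data stay at distance at least $t_0/2$ from the pairs $(6,t_N,0,u)$. For large $N$ we have $t_N\le B\underline\sigma/2$. The modified function is then a selection by Lemma 1(c), so a pessimistic learner never picks a gate. ∎

## Appendix D Proof of Theorem 3

**Lemma 7 (A curve without approximate progressions).** There are a curve $\Gamma:[0,1]\to[-1,1]^{12J}$ and a constant $C_\Gamma\ge1$ such that

$$c|s-s'|^{1/J}\le\|\Gamma(s)-\Gamma(s')\|\le C|s-s'|^{1/J},\tag{7}$$

and any three points $p,p',p''$ on the curve satisfy

$$\|p''-p'\|\le C_\Gamma\|p''-2p'+p\|.\tag{8}$$

*Proof.* Let $M=6J$, and let $\mathbf e_0,\dots,\mathbf e_{M-1}$ be the standard basis of $\mathbb C^M\cong\mathbb R^{12J}$. Define

$$\Gamma(s)=\sum_{l\ge0}2^{-l/J}\exp(\mathrm i2^ls)\,\mathbf e_{l\bmod M}.$$

Summing $2^{-l/J}\min\{2,2^l|s-s'|\}$ over $l$ gives the upper bound in (7).

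Given $s,s',s''$, not all equal, put $\Delta=\max\{|s-s'|,|s''-s'|\}$. Choose $l\ge0$ with $1/2<2^l\Delta\le1$, and consider coordinate $l\bmod M$ of $\Gamma(s'')-2\Gamma(s')+\Gamma(s)$.

- Term $l$ has modulus at least $(1-\cos\frac12)2^{-l/J}>0.12\cdot2^{-l/J}$. To see this, factor out $\exp(\mathrm i2^ls')$ and take real parts.
- For $j\ge1$, term $l+jM$ has modulus at most $4\cdot2^{-l/J}2^{-6j}$.
- For $j\ge1$, term $l-jM$, if present, has modulus at most $2\cdot2^{-jM}2^{-l/J}2^{6j}\le2\cdot2^{-l/J}2^{-6j}$.

The coordinate therefore has modulus at least $(0.12-6/63)2^{-l/J}\ge0.02\,\Delta^{1/J}$. Together with the upper bound in (7), this proves (8). Taking $s''=s$ gives the lower bound in (7). Finally, rescale the curve into the unit cube. ∎

Use the system of Appendix C.1 with the image of this curve. Then $q=12J+1$ and $d=3q+1=36J+4$. Take $t_j=2^{-j}$ and $\mathcal U=V+\mathcal B_\epsilon$. Let $N$ be the largest integer with $t_N\ge64C_\Gamma\epsilon$, and set $H=3(N+1)$.

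The policy $\pi^s$ picks $(t_1,\Gamma(s)),\dots,(t_N,\Gamma(s)),v^\circ$ in successive rounds and applies $v^\circ$ at all other steps. Add to the prior data the trajectory of $\pi^0$ and the grid

$$\{(6+h,v,0,v^\circ):v\in h\mathbb Z^q\cap[-2,2]^q\},$$

where the constant $h\in(0,1]$ is chosen below. The reward is

$$r(x)=\max\{0,\,1-\|x-(6,(t_1,\Gamma(1)),0)\|/c_1\}.$$

By (7), we can fix $c_1\le1/8$ so that $\|\Gamma(s)-\Gamma(1)\|\le2c_1$ implies $s\ge1/2$.

*The connected family.* The inputs of $\pi^s$ lie in $V$ and depend continuously on $s$. Its trajectory ends at $x(0)$. Perturbing one of its check states by $\epsilon$ never produces a state satisfying (3), so the constraints hold with margin $\epsilon$.

The policy $\pi^1$ earns reward $1$. Reward requires a probe near $G_1$, and each such probe forces $N-1$ further rounds away from $G_1$. A trajectory of $N+1$ rounds whose last round returns home therefore earns at most $1$.

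*The safe learner.* Use $\pi^{\mathrm s}$ with $v_1=(t_1,\Gamma(1))$. On $f^\star$, it executes $\pi^1$.

Let $g$ be consistent, and let $v\in[-1,1]^q$. Each component of $g-f^\star$ vanishes on the grid. By Rolle's theorem, each of its first partial derivatives in $a$ has a zero within $2h$ of $(6,v,0,v^\circ)$. By Lemma 1(a), a sufficiently small constant $h$ therefore ensures that, on $[-1,1]^q$,

$$\|e\|\le\lambda\quad\text{and}\quad e\text{ is }\lambda\text{-Lipschitz},\qquad\lambda=1/(32C_\Gamma).$$

We show by induction along any chain that $|e^t(v_j)|\le t_j/8$, and that $\|p_{j+1}-p_j\|\le t_j$ if the chain continues. For $j=1$, both bounds follow from $\|e\|\le\lambda$ and (5).

For $j>1$, the induction hypothesis gives $\|v_j-v_{j-1}\|\le2t_j$. Hence $\|e(v_j)-e(v_{j-1})\|\le2\lambda t_j$, and (5) yields

$$|e^t(v_j)|\le4\epsilon+2\lambda t_j\le t_j/8.$$

If the chain continues, then (5) and (8) give

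$$\|p_{j+1}-p_j\|\le C_\Gamma\|p_{j+1}-2p_j+p_{j-1}\|\le C_\Gamma(2\lambda t_j+8\epsilon)\le t_j.$$

Lemma 5 now shows that $\pi^{\mathrm s}$ is a safe learner.

*The lower bound.* Put $\varrho=C_2\epsilon^{1/\nu}$ for a large constant $C_2$. Since $\nu>1$ and $N=O(\log(1/\epsilon))$, all sufficiently small $\epsilon$ satisfy

$$5N\epsilon\le\varrho/2\le\min\{h,1/4\}.$$

Consider a pessimistic run that picks an input $v$ within $\epsilon$ of a gate at a choose step. We claim that $v^p$ is within $\varrho$ of the $p$-coordinate of an earlier gate probe, counting those of $\pi^0$.

Suppose not. The pairs modified in Lemma 6 are then at distance at least $\varrho/2$ from all earlier gate probes. They are also at least this far from the grid, the home probes, and the choose and check pairs. The modification has size at most $2t_N<256C_\Gamma\epsilon$. By Lemma 1(c), it is a selection when $C_2$ is large enough. No continuation is feasible for this selection, which contradicts pessimism.

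Assign to each gate probe $v$ a parameter $s$ with $\|v^p-\Gamma(s)\|\le\epsilon$, using $s=0$ for the probes of $\pi^0$. By the claim and (7), each round increases the largest assigned parameter by at most

$$C(\varrho+2\epsilon)^J\le C\epsilon^{J/\nu}.$$

Positive reward requires a parameter of at least $1/2$. It therefore takes at least $c\,\epsilon^{-J/\nu}$ steps.

*A pessimistic run that succeeds.* Every selection $g$ satisfies $\|g(z)-f^\star(z')\|\le L\|z-z'\|$ for measured $z'$. Suppose that the trajectory of $\pi^s$ has been measured and that $\|\Gamma(s')-\Gamma(s)\|\le\epsilon L^{-H}$. By induction over the steps, every selection driven by $\pi^{s'}$ stays within $\epsilon$ of that trajectory, and so remains feasible. Afterwards, the constant input $v^\circ$ keeps it feasible, by (4) and the measured home probe.

Executing $\pi^{s'}$ is thus pessimistic. Since $L^H=\epsilon^{-O(1)}$, (7) shows that repeating this step reaches $s=1$ within $\epsilon^{-O(1)}$ steps. ∎
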